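# AN APPROXIMATE INTEGRALITY THEOREM FOR POLYMATROIDAL NETWORK FLOWS WITHOUT COMPLIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Lawler's network flow model, the arcs entering a node, and likewise those leaving it, are subject to submodular capacities and supermodular lower bounds. Unless the two are "compliant," the integrality theorem fails and finding a feasible integral flow is NP-hard. We determine how much of the theorem survives when compliance is not assumed. For nonnegative flows and integer constraints, it is shown that if a feasible flow exists, then some integral flow meets every lower bound and uses at most three times every capacity. Such a flow is obtained by rounding twice a given feasible flow, and costs at most twice as much. The rounding takes polynomial time, given the usual oracles. The factor three is best possible, already for two nodes, and it is NP-complete to decide whether the factor two can be attained in a given feasible network.

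## 1. INTRODUCTION

Much of the usefulness of network flows comes from the integrality theorem: if the data are integers, a fractional solution guarantees an integral one. LAWLER & MARTEL [12] and HASSIN [8] showed that this remains true when the arcs at a node share submodular capacities. LAWLER [11] admitted supermodular lower bounds on intersecting families as well. He required them to be *compliant* with the capacities, and showed that without this condition the integral feasibility problem contains the Hamilton path problem. FRANK, KIRÁLY, PAP & PRITCHARD [6] later proved that exact integrality cannot be pushed further: a polyhedron that meets every integral generalized polymatroid in an integral polyhedron is itself an integral generalized polymatroid.

Compliance is nevertheless a severe condition. It generally fails, for example, when the arcs into a node are grouped in one way for quotas and in another way for capacities. It is therefore natural to ask how badly integrality fails without it. *If a noncompliant network has a feasible flow, by what factor must its capacities be enlarged before it has an integral one?* It is not evident that the factor is bounded, since a violation repaired at one node must be carried on to other nodes.

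In this paper we show that the answer is exactly three, for nonnegative flows and integer constraints imposed separately on the incoming and outgoing arcs of each node. More generally, for each integer $a\ge0$ a feasible flow yields an integral flow that supplies $a$ times the lower bounds within $a+2$ times the capacities (Section 3). The number $a+2$ is best possible for $a=1$ and for infinitely many other $a$ (Section 4). The flow is scaled up before it is rounded, and we show that no constant factor is possible if its value may not increase (Section 5). Extensions to several families of constraints are given in Section 6.

The closest earlier results concern a single ground set, which in our terms is a network with two nodes. BANSAL, KHANDEKAR, KÖNEMANN, NAGARAJAN & PEIS [1] round a point in two contrapolymatroids subject to bounds $x(E_i)\le b_i$, with each element in at most $\Delta$ of the sets $E_i$. They obtain loads of at most $2b_i+\Delta-1$ at twice the cost. This gives the factor three for two nodes when the capacity sets at each node are disjoint. LINHARES, OLVER, SWAMY & ZENKLUSEN [13] round a fractional base of one matroid, fractionally independent in $h$ others, to a base that is a union of $h$ independent sets in each of them. Applied twice, this gives the factor four for two nodes with matroid constraints. For general networks, KIRÁLY, LAU & SINGH [10] treat submodular flows with additional bounds on the degrees of the nodes.

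Our procedure uses the splitting operation of [13], the doubling of [1], and the device of discarding constraints that goes back to BECK & FIALA [2]. The new point in the upper bound is that exact conservation of flow, at any number of nodes, can be added to four arbitrary set functions per arc at no further loss. The example of Section 4 also shows that the bound of [1] is attained when $\Delta=2$ and all $b_i=1$.

## 2. SOME PRELIMINARIES

Let $G=(V,A)$ be a directed multigraph without loops, with source $s$ and sink $t$. As in [11], $A_i^+$ and $A_i^-$ denote the sets of arcs into and out of node $i$. We call each of these sets a *star*. A *flow* is a vector $x\ge0$ with $x(A_i^+)=x(A_i^-)$ for $i\ne s,t$. Its *value* is $x(A_s^-)-x(A_s^+)$.

A family of sets is *intersecting* if it contains the union and intersection of any two of its members that meet. Each star carries two intersecting families of its subsets:

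- a family $C$, with an integer function $c$ that is submodular on intersecting pairs;
- a family $L$, with an integer function $\ell$ that is supermodular on intersecting pairs.

The empty set, if present, has value zero. Compliance would require that whenever $X\in C$ meets $Y\in L$, we have $X-Y\in C$, $Y-X\in L$ and
$$c(X)-\ell(Y)\ge c(X-Y)-\ell(Y-X).$$
We assume no relation at all between $(C,c)$ and $(L,\ell)$.

A flow $y$ is an *$(a,b)$-flow* if, in every star,
$$y(Y)\ge a\,\ell(Y)\quad\text{for }Y\in L,\qquad y(Y)\le b\,c(Y)\quad\text{for }Y\in C.$$
A *feasible* flow is a $(1,1)$-flow.

Suppose a feasible flow $x$ is given. By adding an unconstrained arc between $s$ and $t$, suitably directed and of cost zero, we may assume that $x$ is a *circulation*, that is, conserved at every node. Let $U$ be an integer with $x(e)\le U$ for all $e$.

We use the following theorem of EDMONDS [5] (see also [11, Section 2]). If $c$ is nonnegative, integral and submodular on an intersecting family containing all singletons, then the nonnegative vectors obeying $c$ form an integer polymatroid. In particular, the maximum of $z(Y)$ over these vectors is an integral, monotone, submodular function of $Y$.

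Upper bounds on single arcs may be added to any intersecting family of capacities. Hence for each star $E$ the function
$$\rho(Y)=\max\{z(Y)\mid 0\le z\le U,\ z(X)\le c(X)\text{ for }X\in C\},\qquad Y\subseteq E,$$
is integral, monotone and submodular. Substituting $U-z$ for $z$, we see that
$$\sigma(Y)=\min\{z(Y)\mid 0\le z\le U,\ z(X)\ge \ell(X)\text{ for }X\in L\},\qquad Y\subseteq E,$$
is integral and supermodular. It is monotone because $z\ge0$.

We have $\sigma(Y)\le x(Y)\le\rho(Y)$ for all $Y\subseteq E$. Also $\rho\le c$ on $C$ and $\sigma\ge\ell$ on $L$. It therefore suffices to work with $\rho$ and $\sigma$. Statements about running time assume that $x$ and the costs are rational and that $\rho$ and $\sigma$ are given by value oracles. When the families are listed explicitly, linear programming provides both $x$ and the oracles.

An *upper piece* is a pair $(S,\varphi)$, where $S$ is a nonempty subset of a star and $\varphi$ is an integral, monotone, submodular function on its subsets with $\varphi(\emptyset)=0$. A vector $z$ *satisfies it at scale* $\mu\ge0$ if $z(Y)\le\mu\varphi(Y)$ for all $Y\subseteq S$. A *lower piece* is defined in the same way, with $\varphi$ supermodular and the inequalities reversed.

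To *split* a piece along a nonempty proper subset $T$ of $S$ is to replace it by two pieces of the same kind. One is the restriction of $\varphi$ to $T$. The other is $(S-T,\varphi_T)$, where $\varphi_T(Y)=\varphi(Y\cup T)-\varphi(T)$. The next lemma is the polymatroid form of Lemmas 4 and 5 of the arXiv version of [13].

**LEMMA 2.1** (Splitting lemma)

(i) *A vector that satisfies both new pieces at scale $\mu$ satisfies the old piece at scale $\mu$.*

(ii) *If $z$ satisfies the old piece at scale $\mu$ and $z(T)=\mu\varphi(T)$, then $z$ satisfies both new pieces at scale $\mu$.*

PROOF. Consider an upper piece. For (i), submodularity gives
$$z(Y)=z(Y\cap T)+z(Y-T)\le\mu\big(\varphi(Y\cap T)+\varphi(Y\cup T)-\varphi(T)\big)\le\mu\varphi(Y).$$
For (ii), if $Y\subseteq S-T$ then $z(Y)=z(Y\cup T)-z(T)\le\mu\varphi_T(Y)$. For a lower piece, reverse all the inequalities. □

## 3. ROUNDING A FEASIBLE FLOW

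**THEOREM 3.1** (Approximate integrality theorem)

*Let $x$ be a feasible flow in a network as in Section 2, let $w$ be any vector of arc costs, and let $a\ge0$ be an integer. Put $\lambda=a+1$. Then there is an integral $(a,a+2)$-flow $y$ such that*
$$\lfloor\lambda x\rfloor\le y\le\lceil\lambda x\rceil\qquad\text{and}\qquad wy\le\lambda\,wx.$$
*Under the oracle assumptions of Section 2, it can be found in polynomial time.*

The case $a=1$ gives an integral flow that meets all lower bounds within three times the capacities, at a cost of at most $2wx$.

The procedure maintains a collection of pieces and two integer vectors $m\le m'$. Let $\Pi$ be the polytope of circulations $z$ with $m\le z\le m'$ that satisfy every piece in the collection at scale $\lambda$. Initially the collection consists of $(E,\rho)$ and $(E,\sigma)$ for each nonempty star $E$, and $m=\lfloor\lambda x\rfloor$, $m'=\lceil\lambda x\rceil$. Thus $\lambda x\in\Pi$.

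For the current point $y$, write
$$f=y-\lfloor y\rfloor,\qquad g=\lceil y\rceil-y,$$
and let $F$ be the set of arcs on which $y$ is fractional. Then $f+g$ is the characteristic vector of $F$.

A piece $(S,\varphi)$ is *tight* if $y(S)=\lambda\varphi(S)$. For a tight piece, $f(S)$ and $g(S)$ are integers. Call a tight lower piece *small* if $f(S)\le1$, and a tight upper piece *small* if $g(S)\le1$. The procedure is as follows.

*Step 1.* Find a vertex $y$ of $\Pi$ that minimizes $wy$. If $y$ is integral, stop. Otherwise set $m=\lfloor y\rfloor$ and $m'=\lceil y\rceil$.

*Step 2.* As long as some piece $(S,\varphi)$ has a nonempty proper subset $T$ with $y(T)=\lambda\varphi(T)$, split it along $T$.

*Step 3.* Discard a small piece and return to Step 1.

Step 2 terminates because the ground sets become smaller. The upper pieces within a given star are always pairwise disjoint, and so are the lower pieces. The essential point is that Step 3 can be carried out.

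**LEMMA 3.2** *On reaching Step 3, the collection contains a small piece.*

PROOF. By Lemma 2.1, the changes made since $y$ was computed can only shrink $\Pi$, and they keep $y$ in it. So $y$ is still a vertex. After Step 2, the only nontrivial inequality of a piece that can hold with equality is the one for its whole ground set.

For $S\subseteq A$, let $\chi(S)\in\mathbb R^F$ be the characteristic vector of $S\cap F$. For each node $i$, let
$$\kappa_i=\chi(A_i^+)-\chi(A_i^-).$$
Let $W_i$ be the space spanned by $\kappa_i$ and the vectors $\chi(S)$ of the tight pieces in the two stars of $i$. If a nonzero $d\in\mathbb R^F$ were orthogonal to every $W_i$, then $y\pm\varepsilon d$ would lie in $\Pi$ for small $\varepsilon>0$. Hence
$$\sum_i W_i=\mathbb R^F. \tag{3.1}$$

Suppose that no piece is small. We claim that
$$\dim W_i\le\tfrac12\big(|A_i^+\cap F|+|A_i^-\cap F|\big)\qquad\text{for every node }i. \tag{3.2}$$

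Let $E$ be a star and let $n(E)$ be the number of its tight pieces. Let $R$ be the set of arcs of $E\cap F$ that lie in no tight lower piece of $E$. Let $R'$ be the set of those that lie in no tight upper piece of $E$. Put
$$\delta(E)=f(R)+g(R').$$
Every tight lower piece has $f(S)\ge2$, and every tight upper piece has $g(S)\ge2$. Therefore
$$n(E)\le\tfrac12\big(f(E)-f(R)\big)+\tfrac12\big(g(E)-g(R')\big)=\tfrac12\big(|E\cap F|-\delta(E)\big). \tag{3.3}$$
Since tight pieces carry integral amounts of flow,
$$f(R)\equiv y(E),\qquad g(R')\equiv-y(E)\pmod 1. \tag{3.4}$$

Now fix $i$. Its two stars carry the same total flow, and $\dim W_i\le n(A_i^+)+n(A_i^-)+1$. We distinguish three cases.

(a) *The total flow is not an integer.* Let $\theta$ be its fractional part. By (3.4), each of the two stars has $f(R)\ge\theta$ and $g(R')\ge1-\theta$. Hence $\delta(A_i^+)+\delta(A_i^-)\ge2$, and (3.2) follows from (3.3).

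(b) *The total flow is an integer, and in one of the two stars both $R$ and $R'$ are nonempty.* In that star $f(R)$ and $g(R')$ are positive integers, so $\delta\ge2$. Again (3.2) follows from (3.3).

(c) *The total flow is an integer, and in each of the two stars $R$ or $R'$ is empty.* Then $\chi(A_i^+)$ and $\chi(A_i^-)$ are both sums of vectors of tight pieces. So $\kappa_i$ adds nothing to the dimension, and $\dim W_i\le n(A_i^+)+n(A_i^-)$. Once more (3.2) follows from (3.3).

Every arc has two ends, so (3.2) gives $\sum_i\dim W_i\le|F|$. But the sum in (3.1) is not direct. Indeed, $\sum_i\kappa_i=0$, while some $\kappa_i$ is nonzero because $F\ne\emptyset$ and there are no loops. Thus the sum has dimension less than $|F|$, contradicting (3.1). □

PROOF OF THEOREM 3.1. The discarded pieces that descend from one initial piece are disjoint and nonempty, and each arc lies in four initial pieces. So Step 3 is executed at most $4|A|$ times.

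The procedure therefore ends with an integral circulation $y^*$. Each point $y$ is still in $\Pi$ when Step 1 is next performed, so $wy^*\le\lambda wx$. The boxes $[m,m']$ are nested, so $y^*$ lies in all of them, including the first.

Suppose an upper piece $(S,\varphi)$ was discarded when the current point was $y$, and let $Y\subseteq S$. Since $y^*\le\lceil y\rceil$,
$$y^*(Y)\le y(Y)+g(S)\le\lambda\varphi(Y)+1.$$
If $\varphi(Y)\ge1$, this is at most $(\lambda+1)\varphi(Y)$. If $\varphi(Y)=0$, then $y$ vanishes on $Y$, and hence so does $y^*$. Thus $y^*$ satisfies the piece at scale $\lambda+1$.

For a discarded lower piece, $y^*\ge\lfloor y\rfloor$ gives
$$y^*(Y)\ge y(Y)-f(S)\ge\lambda\varphi(Y)-1.$$
If $\varphi(Y)\ge1$, this is at least $(\lambda-1)\varphi(Y)$. If $\varphi(Y)=0$, the required inequality is just $y^*(Y)\ge0$. Thus $y^*$ satisfies the piece at scale $\lambda-1$.

The pieces remaining at the end are satisfied at scale $\lambda$, and so also at these weaker scales. Undoing the splits by Lemma 2.1(i), we obtain
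$$a\,\sigma(Y)\le y^*(Y)\le(a+2)\,\rho(Y)$$
for every subset $Y$ of every star.

Finally, separation over $\Pi$ is submodular function minimization, so Step 1 takes polynomial time by the ellipsoid method [7]. A set $T$ in Step 2 is found by submodular function minimization with one arc required to lie in $T$ and another excluded. □

Because $w$ is arbitrary, the separating hyperplane theorem gives the following form of the result.

**COROLLARY 3.3** *If $x$ is a feasible flow, then $2x$ is a convex combination of integral $(1,3)$-flows.*

## 4. THE FACTOR THREE IS BEST POSSIBLE

**THEOREM 4.1** (Sharpness theorem)

*There is a network with two nodes that has a feasible flow but no integral $(1,b)$-flow with $b<3$. Each of its families of constraints consists of disjoint sets with bound 1. The same network has no integral $(a,b)$-flow with $b<a+2$, for any positive integer $a\equiv1\pmod{64}$.*

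The construction is a system of positive and negative clauses in which each variable occurs at most twice with each sign. DÖCKER [3] found an unsatisfiable system of this kind, with clauses of size three, with the help of a computer. We need more structure, because the clauses of each sign must form two families of disjoint sets. The way our gadgets are joined follows the constructions of graphs without independent transversals by SZABÓ & TARDOS [14].

PROOF. All arcs go from $s$ to $t$. A set with lower bound 1 is called a *demand set*, and a set with capacity 1 a *supply set*. Each is placed either at $s$ or at $t$. The demand sets at a given node will be disjoint, and so will the supply sets. Thus all four families are trivially intersecting.

Each arc receives an integer *weight*, and every demand set and supply set will have total weight exactly 64. The weights divided by 64 then form a feasible flow $x$.

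Call a set of arcs *good* if it meets every demand set and has at most two arcs in each supply set. We build a network with no good set, in three stages.

*Forcing a set.* Let $Z$ be a set of arcs of total weight $z\in\{43,44,48\}$, none of which is yet in a demand set. Add arcs $u,u'$ of weight $64-z$ each, and arcs $v,v'$ of weight $2z-64$ each. Introduce the following sets, all of weight 64:

| | at $s$ | at $t$ |
|---|---|---|
| demand set | $Z\cup\{u\}$ | $Z\cup\{u'\}$ |
| supply set | $\{u,u',v\}$ | $\{u,u',v'\}$ |

A good set that misses $Z$ contains $u$ and $u'$, and therefore misses $Z'=\{v,v'\}$. The weight of $Z'$ is $4z-128$, so the weights progress as
$$43\to44\to48\to64.$$
If $Z'$ has weight 64, make it a demand set at $s$. Otherwise repeat the construction on $Z'$. When this is finished, every good set meets $Z$, and we say that $Z$ has been *forced*.

*Excluding a pair.* Let $\alpha,\beta$ be positive integers with $\alpha+\beta\in\{20,21\}$. Take new sets $P=\{p_1,p_2\}$ and $Q=\{q_1,q_2\}$, whose arcs have weight $\alpha$ and $\beta$ respectively. For $i,j\in\{1,2\}$, add an arc $r_{ij}$ of weight $64-\alpha-\beta\in\{43,44\}$ and force $\{r_{ij}\}$. Make $\{p_i,q_j,r_{ij}\}$ a supply set, at $s$ if $i=j$ and at $t$ otherwise.

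A good set contains every $r_{ij}$, so it cannot meet both $P$ and $Q$. The arcs of $P$ and $Q$ are not yet in any demand set.

*A block.* Take four such pairs $(P_j,Q_j)$, with these parameters:

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\alpha$ | 15 | 17 | 9 | 20 |
| $\beta$ | 6 | 3 | 12 | 1 |

Add four demand sets:

| set | node | weight |
|---|---|---|
| $P_0\cup P_1$ | $s$ | $2(15+17)=64$ |
| $Q_0\cup P_1\cup P_2$ | $t$ | $2(6+17+9)=64$ |
| $Q_1\cup P_2\cup P_3$ | $s$ | $2(3+9+20)=64$ |
| $Q_2\cup P_3$ | $t$ | $2(12+20)=64$ |

Suppose a good set meets $Q_3$. Then it misses $P_3$. By the fourth demand set it meets $Q_2$, and so misses $P_2$. By the third it meets $Q_1$, and so misses $P_1$. By the first two it meets both $P_0$ and $Q_0$, which is impossible. Hence every good set misses $Q_3$. Note that $Q_3$ has weight 2 and lies in no demand set of the block.

Now take 32 disjoint blocks. The union of their sets $Q_3$ has weight 64, and we call it a *filler*. Make the filler a demand set at $s$. The resulting network has no good set.

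Let $a\equiv1\pmod{64}$, and suppose $y$ is an integral $(a,b)$-flow with $b<a+2$. The vector $y'=y-(a-1)x$ is integral. Its sum is at least 1 on every demand set and at most 2 on every supply set. Let $H=\{e\mid y'(e)\ge1\}$. Then $H$ meets every demand set. Each supply set has exactly three arcs, so none is contained in $H$. Thus $H$ is good, a contradiction. □

## 5. TWO FURTHER OBSTACLES

Theorem 3.1 says that the factor three can always be attained in a feasible network. Recognizing when it can be improved is hard.

**THEOREM 5.1** *Given a two-node network with explicitly listed constraints, together with a feasible flow, it is NP-complete to decide whether there is an integral $(1,2)$-flow.*

PROOF. Membership in NP is clear, since this is an integer program. For networks made of demand sets and supply sets, an integral $(1,2)$-flow exists if and only if a good set does.

A block by itself has a good set. Take $P_1$, $P_3$, all arcs $r_{ij}$, and all the arcs called $v$ or $v'$ in the forcing constructions.

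We reduce from three-dimensional matching [9]. Let $T\subseteq X_1\times X_2\times X_3$, where the three sets have equal size. Represent each member of $T$ by an arc of weight zero.

For each point of $X_1$, form a demand set at $s$ from the arcs containing that point and a new filler, built on its own 32 blocks. For each point of $X_2$ (respectively $X_3$), form a supply set at $s$ (respectively $t$) from the arcs containing that point and a new arc $r$ of weight zero. Make $r$ together with another new filler a demand set at $s$.

The weights divided by 64 still form a feasible flow. A good set misses all fillers and contains every such arc $r$. Hence a good set exists if and only if some subset of $T$ covers $X_1$ and uses each point of $X_2\cup X_3$ at most once. Such a subset is a perfect matching. □

The rounding of [13] does not increase the cost, and one might hope to avoid the scaling in Theorem 3.1 as well. This cannot be done with any constant in place of three.

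**THEOREM 5.2** *For each integer $K\ge2$ there is a two-node network with a feasible flow of integer value $n$ and the following property. Every integral flow of value at most $n$ that meets the lower bounds sends $K$ units through some set of capacity 1.*

PROOF. Join two vertices by $K$ internally disjoint paths, each with $2K^{K-1}-1$ edges. Take $K$ disjoint copies of this bipartite graph, and let $n$ be the size of each colour class of their union.

The edges are to be the arcs from $s$ to $t$. The edges at each vertex form a demand set, placed at $s$ or $t$ according to the colour of the vertex. Put flow $1/K$ on the odd-numbered edges of each path and $1-1/K$ on the others.

For each of the $K^K$ ways to select one path from every copy, form a supply set at $s$ with one odd-numbered edge from each selected path. These sets can be chosen disjoint, since a path occurs in $K^{K-1}$ selections and has that many odd-numbered edges. The flow is feasible and has value $n$.

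An integral flow of value at most $n$ that meets the lower bounds is a perfect matching. In every copy it contains all the odd-numbered edges of one path. It therefore contains the whole supply set belonging to this selection of paths. □

## 6. A FURTHER GENERALIZATION

The argument of Section 3 allows several unrelated families of constraints on the same star.

**THEOREM 6.1** *Suppose each star carries at most $k$ families of lower bounds and at most $h$ families of capacities, each as in Section 2, where $k,h\ge1$. Then Theorem 3.1 holds with $\lambda=a+2k-1$, and with $a+2k+2h-2$ in place of $a+2$.*

PROOF. Add empty families so that there are exactly $k$ and $h$, and start with one piece for each family. Call a tight lower piece small if $f(S)\le2k-1$, and a tight upper piece small if $g(S)\le2h-1$. As before, a discarded lower piece is finally satisfied at scale $\lambda-2k+1$, and a discarded upper piece at scale $\lambda+2h-1$.

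In Lemma 3.2, define a set $R_j$ for each family of lower bounds and a set $R'_j$ for each family of capacities, using only the pieces descended from that family. Put
$$\delta(E)=\frac1k\sum_{j=1}^k f(R_j)+\frac1h\sum_{j=1}^h g(R'_j).$$
Then $n(E)\le\frac12(|E\cap F|-\delta(E))$ as in (3.3), and (3.4) holds for each $j$.

Case (a) is unchanged. Case (b) applies when all these sets are nonempty in one of the two stars. Case (c) applies when each star has an empty one. □

When there are no conservation equations, the count can be made directly over all the constraints.

**THEOREM 6.2** *Let $M_1,\dots,M_k$ and $N_1,\dots,N_h$ be matroids on a set $E$, with $k,h\ge1$. Let $x$ lie in the spanning set polytope of every $M_j$ and in the independent set polytope of every $N_j$, and let $w\ge0$. Then there is a set $H$ with $w(H)\le k\,wx$ that spans every $M_j$ and is a union of $k+h-1$ independent sets in every $N_j$.*

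PROOF. Start with a lower piece $\sigma_j(Y)=r_j(E)-r_j(E-Y)$ for each $M_j$, where $r_j$ is its rank function. For each $N_j$, take its rank function $\rho_j$ as an upper piece. Run the procedure with $\lambda=k$ and no conservation equations. Call a tight lower piece small if $f(S)\le k-1$, and a tight upper piece small if $g(S)\le h-1$.

If no piece is small in Step 3, the number of tight pieces is at most
$$k\cdot\frac{f(E)}k+h\cdot\frac{g(E)}h=|F|.$$
Their vectors span $\mathbb R^F$, so equality holds and the vectors are linearly independent. But equality implies that the tight pieces descended from each single matroid cover $F$. The vectors from $M_1$ and those from $N_1$ then both sum to $\chi(F)$, a contradiction.

We thus obtain an integral $y\ge0$ with $wy\le k\,wx$ and
$$\sigma_j(Y)\le y(Y)\le(k+h-1)\rho_{j'}(Y)$$
for all $j$, $j'$ and $Y$. Let $H$ be the support of $y$. Since $\sigma_j(E-H)=0$, the set $H$ spans $M_j$. Since $|Y|\le(k+h-1)\rho_{j'}(Y)$ for $Y\subseteq H$, the required partition exists by the matroid partition theorem [4]. □

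For $k=1$ this is the bound of [13]. Applying [13] to each $M_j$ separately gives $kh$ in place of $k+h-1$. For $k=h=2$, the network of Section 4 shows that three independent sets are necessary even for partition matroids. We make no claim of sharpness for larger $k$ and $h$.

Two questions remain open here. The first is whether the cost factor two for $a=1$ can be replaced by $1+\varepsilon$, with a capacity factor depending only on $\varepsilon$. The second is whether an integral $(1,2)$-flow can be found in polynomial time when a feasible *integral* flow is known to exist.
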